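# Algorithmic Chernoff-Hoeffding Inequalities by Linear Interpolation

Claude

*Autonomous unpublished manuscript*

**Keywords:** derandomization, pessimistic estimators, exact computation, integer programming

## Abstract

Consider $m$ events, each limiting the upward or downward deviation of a weighted sum of $n$ independent Bernoulli trials, with rational data and weights in $[0,1]$. Srivastav and Stangier proved that if the Chernoff-Hoeffding bounds for their complements add up to less than $1-\epsilon$, then a point satisfying all the events can be found in $O(mn^2\log\frac{mn}{\epsilon})$ time on the unit-cost RAM. Their proof rests on an error analysis of approximations to exponentials and logarithms. We give a short proof with no error analysis. We replace the exponential function by its linear interpolation between consecutive integers, and Jensen's inequality shows that the resulting rational estimator loses nothing against the classical bounds. The algorithm takes $O(mn)$ arithmetic operations on numbers of polynomial length, and it allows $\epsilon=0$.

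## 1 Introduction

Let $X_1,\dots,X_n$ be independent $0$-$1$ random variables with rational expectations, and let $\psi_i=\sum_{j=1}^n w_{ij}X_j$ for $i=1,\dots,m$, where $w_{ij}\in[0,1]\cap\mathbb Q$. Each $i$ comes with a rational $\lambda_i>0$ and a requirement $E_i$ of the form

$$\psi_i\le \mathbb E(\psi_i)+\lambda_i\qquad\text{or}\qquad \psi_i\ge \mathbb E(\psi_i)-\lambda_i .$$

A large deviation inequality gives a bound $\mathbb P(E_i^c)\le f_i$. If $\sum_i f_i<1$, some outcome meets all the requirements, and the problem is to find one deterministically.

The method of conditional probabilities (Spencer [10], Raghavan [8]) fixes the variables one at a time, guided by an upper bound on the failure probability called a *pessimistic estimator*. The usual estimator contains powers with fractional exponents, which rational arithmetic cannot evaluate exactly. Raghavan obtained an $O(mn)$-time implementation for $0$-$1$ weights and integer deviation terms. For rational weights, the closest earlier work is the following.

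- Srivastav and Stangier [11] solved the problem in $O(mn^2\log\frac{mn}{\epsilon})$ time when $\sum_i f_i<1-\epsilon$, under mild restrictions on the parameters. They approximate logarithms and exponentials by Taylor polynomials, follow the errors through products of $n$ factors, and add correction terms to restore the monotonicity of the estimator. They ask how close to $O(mn)$ the running time can be brought.

- Doerr [4] gave a simpler $O(mn\log n)$-time algorithm, which reduces to the $0$-$1$ case through the binary expansion of the weights; see also [5]. In this reduction the errors of the digit matrices accumulate, so the guaranteed deviations are larger than those of [11].

- Young [12] used estimators of the form $s^{-\tau}\prod_j(1+(s-1)y_j)$, where the $y_j\in[0,1]$ are the summands and $\tau$ is the threshold. This takes the weights out of the exponents, but the real power $s^{-\tau}$ remains. In his algorithms it is the same for all constraints and drops out. Here it varies from one event to the next.

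We prove the main theorem of [11] in the following stronger form.

*Let each $f_i$ be a Chernoff-Hoeffding, Angluin-Valiant or Alon-Spencer bound for $E_i^c$. If $\sum_i f_i\le 1$, then a point of $\bigcap_i E_i$ can be constructed in $O(mn)$ time.*

The proof takes Young's product and divides it by $g_s(\tau)$ instead of $s^\tau$, where $g_s$ is the piecewise linear function that agrees with $s^t$ at the integers. For rational $s$ and $\tau$ this number is rational. It is at least $s^\tau$, so the estimator only becomes smaller. By Jensen's inequality the product still exceeds it whenever the threshold is crossed. There is thus no precision to choose, no error to propagate and no monotonicity to repair. One argument covers all four algorithmic inequalities of [11] (Theorems 2.10–2.13 there). In Section 3 we also recover the packing result of that paper.

The product is taken from [12], and the choice of $s$ from Hoeffding [6]. Multilinear polynomials replace exponentials in the tail bounds of Schmidt, Siegel and Srinivasan [9]. Comparing bounded summands with Bernoulli trials under a convex function is a known device, used by Hoeffding [6], Bentkus [3], and Pelekis, Ramon and Wang [7]. The last paper also studies submultiplicative convex substitutes for the exponential. Our contribution is the observation that the denominator $g_s(\tau)$ makes the estimator exactly computable at no loss.

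The model of computation is that of [11]. Time is the number of arithmetic operations and comparisons on a unit-cost RAM, and all numbers that occur must have encoding length polynomial in that of the input. The algorithms of Section 2 are strongly polynomial in this sense.

## 2 Algorithmic Inequalities of Chernoff-Hoeffding Type

### 2.1 The Classical Bounds

Let $\psi=\sum_{j=1}^n w_jX_j$ with $w_j\in[0,1]$, let $\mu=\mathbb E(\psi)$, and let $\lambda>0$. An *upper event* is "$\psi\le\tau$" with $\tau=\mu+\lambda$. A *lower event* is "$\psi\ge\tau$" with $\tau=\mu-\lambda$. By a *classical bound* for such an event we mean any of the following numbers $f$, where $M>0$ and $M\ge\mu$:

(a) $f=\exp\left(-\frac{2\lambda^2}{n}\right)$, for an event of either kind;

(b) $f=\exp\left(-\frac{\lambda^2}{2M}\right)$, for a lower event;

(c) $f=\exp\left(-\frac{\lambda^2}{3M}\right)$, for an upper event with $\lambda\le M$;

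(d) $f=\exp\left(-\frac{\lambda^2}{2M}+\frac{\lambda^3}{2M^2}\right)$, for an upper event.

Here (a) is the Chernoff-Hoeffding bound [6]. For $M=\mu$ and $\lambda=\beta\mu$ with $0<\beta\le1$, (b) and (c) are the Angluin-Valiant bounds $e^{-\beta^2\mu/2}$ and $e^{-\beta^2\mu/3}$ [2]. For $M=\mu$, (b) and (d) are the Alon-Spencer bounds [1]. All of them come from one standard calculation, which we include for completeness.

**Lemma 2.1** *Suppose that $0<\mu<n$ and $0<\tau<n$, and put*

$$s=\frac{\tau(n-\mu)}{\mu(n-\tau)}, \tag{1}$$

*so that $s>1$ for an upper event and $0<s<1$ for a lower event. Then every classical bound $f$ satisfies*

$$s^{-\tau}\Big(1+(s-1)\frac{\mu}{n}\Big)^n\le f .$$

**Proof.** Since $1+(s-1)\frac\mu n=\frac{n-\mu}{n-\tau}$, the left side equals $e^{-D(\tau)}$, where

$$D(t)=t\ln\frac t\mu+(n-t)\ln\frac{n-t}{n-\mu}.$$

We have $D(\mu)=D'(\mu)=0$ and $D''(t)=\frac1t+\frac1{n-t}$. For $\tau=\mu\pm\lambda$, therefore,

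$$D(\tau)=\int_0^\lambda(\lambda-u)\,D''(\mu\pm u)\,du .$$

Now $D''\ge\frac4n$ gives (a), and $D''(\mu-u)\ge\frac1M$ gives (b). For an upper event, $D''(\mu+u)\ge\frac1{M+u}\ge\frac1M-\frac u{M^2}$ gives $D(\tau)\ge\frac{\lambda^2}{2M}-\frac{\lambda^3}{6M^2}$, which implies (c) and (d). □

### 2.2 The Interpolated Exponential Function

For $s>0$ define

$$g_s(t)=s^{\lfloor t\rfloor}\big(1+(s-1)(t-\lfloor t\rfloor)\big).$$

Its graph consists of the chords of the convex function $t\mapsto s^t$ between consecutive integers. Hence $g_s$ is convex, and $g_s(t)\ge s^t$ with equality at the integers. It is strictly increasing if $s>1$ and strictly decreasing if $s<1$.

**Lemma 2.2** *For $s>0$ and $y_1,\dots,y_n\in[0,1]$,*

$$g_s(y_1+\dots+y_n)\le\prod_{j=1}^n\big(1+(s-1)y_j\big).$$

**Proof.** Let $B$ be the number of successes in $n$ independent trials with success probabilities $y_1,\dots,y_n$. By Jensen's inequality, and because $B$ is an integer,

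$$g_s(\mathbb E B)\le \mathbb E\, g_s(B)=\mathbb E\, s^B=\prod_{j=1}^n\big(1+(s-1)y_j\big).\qquad\square$$

### 2.3 $0$-$1$ Random Variables

Let $X=(X_1,\dots,X_n)$ have independent $0$-$1$ coordinates with rational expectations $p=(p_1,\dots,p_n)$. Given $w_{ij}\in[0,1]\cap\mathbb Q$, write $\psi_i(x)=\sum_j w_{ij}x_j$ and $\mu_i=\psi_i(p)$. For $i=1,\dots,m$ let $E_i$ be an upper or lower event for $\psi_i(X)$, with rational deviation $\lambda_i>0$ and threshold $\tau_i=\mu_i\pm\lambda_i$. Let $f_i$ be a classical bound for $E_i$. Different events may use different types of bound.

**Theorem 2.3** *(Algorithmic Angluin-Valiant and Chernoff-Hoeffding Inequalities) If $\sum_{i=1}^m f_i\le1-\epsilon$ for some $\epsilon\ge0$, then $\mathbb P(\bigcap_i E_i)\ge\epsilon$, and a vector $x\in\{0,1\}^n$ satisfying all the $E_i$ can be constructed in $O(mn)$ time.*

**Proof.** We have $0\le\psi_i\le n$. So if $\tau_i\notin(0,n)$, then $E_i$ always holds, and if $\mu_i\in\{0,n\}$, then $\psi_i(X)=\mu_i$ almost surely. In both cases $E_i$ holds at every outcome of positive probability. Our output will be such an outcome, so we discard these events.

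*The estimator.* For each remaining event define $s_i$ by (1), and put $a_{ij}=(s_i-1)w_{ij}$. For $x\in[0,1]^n$ let

$$F_i(x)=\frac{\prod_{j=1}^n(1+a_{ij}x_j)}{g_{s_i}(\tau_i)},\qquad U(x)=\sum_i F_i(x). \tag{2}$$

All factors are positive, since $a_{ij}>-1$. If $x$ violates $E_i$, then either $\psi_i(x)>\tau_i$ and $s_i>1$, or $\psi_i(x)<\tau_i$ and $s_i<1$. Lemma 2.2 with $y_j=w_{ij}x_j$ and the strict monotonicity of $g_{s_i}$ then give

$$U(x)\ge F_i(x)\ge\frac{g_{s_i}(\psi_i(x))}{g_{s_i}(\tau_i)}>1. \tag{3}$$

On the other hand, $g_{s_i}(\tau_i)\ge s_i^{\tau_i}$, the arithmetic-geometric mean inequality and Lemma 2.1 give

$$F_i(p)\le s_i^{-\tau_i}\Big(1+(s_i-1)\frac{\mu_i}{n}\Big)^n\le f_i,\qquad\text{so}\qquad U(p)\le1-\epsilon. \tag{4}$$

By (3), Markov's inequality and independence, $\mathbb P(\bigcup_i E_i^c)\le\mathbb E\,U(X)=U(p)\le1-\epsilon$. This is the first assertion. For the second we use the following procedure.

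> **Algorithm ROUND**
>
> INPUT: The vector $p$ and the events $E_i$.
>
> OUTPUT: A vector $x\in\bigcap_i E_i$.
>
> 1. Set $x:=p$.
> 2. For $j=1,\dots,n$: if $0<x_j<1$, replace $x_j$ by whichever of $0$ and $1$ gives the smaller value of $U(x)$, breaking ties arbitrarily.

*Correctness.* The function $U$ is affine in each coordinate, so no step increases it. The output therefore has $U(x)\le U(p)\le1$, and by (3) it violates none of the remaining events. Coordinates with $p_j\in\{0,1\}$ are never changed, so the output has positive probability, as promised.

*Running time.* The numbers $\mu_i,\tau_i,s_i,a_{i1},\dots,a_{in}$ are rational and take $O(n)$ operations per event. Since $0<\tau_i<n$, we find $\lfloor\tau_i\rfloor$ by counting and $s_i^{\lfloor\tau_i\rfloor}$ by fewer than $n$ multiplications. So all the $F_i(p)$ are computed exactly in $O(mn)$ time. Changing $x_j$ from $p_j$ to $v$ multiplies $F_i$ by $(1+a_{ij}v)/(1+a_{ij}p_j)$. Thus each of the $n$ steps takes $O(m)$ time.

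*Encoding length.* Suppose the input numbers have length at most $L$. Then $\mu_i,\tau_i,s_i,a_{ij}$ have length $O(nL)$. Every computed value of $F_i$ arises by multiplying and dividing $O(n)$ numbers of length $O(nL)$. So it has length $O(n^2L)$, and the values of $U$ have length $O(mn^2L)$, even if fractions are never reduced. □

**Remark.** Bounds (b) and (c) give Theorem 2.10 of [11], without its restriction (9) that $\beta_i$ stay away from $1$. Bound (a) gives Theorem 2.11 of [11]. The numbers $f_i$ and $\epsilon$ occur only in the analysis, and the algorithm never reads them.

### 2.4 Centered Random Variables

Let $Y_1,\dots,Y_n$ be independent, with $Y_j=1-p_j$ with probability $p_j$ and $Y_j=-p_j$ otherwise. With $p_j,w_{ij},\lambda_i$ as above, let $E_i$ be the upper event "$\sum_jw_{ij}Y_j\le\lambda_i$" or the lower event "$\sum_jw_{ij}Y_j\ge-\lambda_i$". Let $f_i$ be a classical bound formed with $\mu_i=\sum_jw_{ij}p_j$.

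**Corollary 2.4** *If $\sum_i f_i\le1-\epsilon$ for some $\epsilon\ge0$, then $\mathbb P(\bigcap_iE_i)\ge\epsilon$, and a vector in $\prod_j\{1-p_j,-p_j\}$ satisfying all the $E_i$ can be constructed in $O(mn)$ time.*

**Proof.** Apply Theorem 2.3 to $X_j=Y_j+p_j$ and return $x-p$. □

Bounds (a), (b) and (d) give Theorem 2.12 of [11]. Its conditions (22) and (23), and its restriction to $0$-$1$ weights, are not needed.

### 2.5 Multivalued Random Variables

Consider $n$ independent dice with faces $1,\dots,N$. Die $j$ shows face $k$ with rational probability $p_{jk}$, and $X_{jk}$ is the indicator of this outcome. For $1\le i\le m$ and $1\le k\le N$ let $E_{ik}$ be an upper or lower event, with rational deviation, for

$$\psi_{ik}=\sum_{j=1}^n w_{ij}^{(k)}X_{jk},\qquad w_{ij}^{(k)}\in[0,1]\cap\mathbb Q .$$

Let $f_{ik}$ be a classical bound for $E_{ik}$. The next statement contains Theorem 2.13 of [11].

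**Theorem 2.5** *If $\sum_{i,k}f_{ik}\le1-\epsilon$ for some $\epsilon\ge0$, then $\mathbb P(\bigcap_{i,k}E_{ik})\ge\epsilon$, and an outcome of the dice satisfying all the $E_{ik}$ can be constructed in $O(Nmn)$ time.*

**Proof.** For fixed $k$ the variables $X_{1k},\dots,X_{nk}$ are independent. Discard events as before. Define $F_{ik}$ by (2) as a function of the column $(x_{1k},\dots,x_{nk})$, with coefficients $a_{ij}^{(k)}$, and put $U=\sum_{i,k}F_{ik}$. Then (3), (4) and the probability estimate hold unchanged.

Start with the matrix $x=(p_{jk})$ and treat its rows in turn. Each $F_{ik}$ involves only one entry of row $j$. As a function of this row, $U$ therefore equals $c_0+\sum_kc_kx_{jk}$, where

$$c_k=\sum_i\frac{a_{ij}^{(k)}F_{ik}}{1+a_{ij}^{(k)}p_{jk}}\qquad(k=1,\dots,N)$$

and $F_{ik}$ denotes the current value. Among the faces with $p_{jk}>0$ choose one with the least $c_k$, and replace the row by the corresponding unit vector. Since $\sum_kp_{jk}=1$, this does not increase $U$. The final outcome has positive probability and satisfies $U\le1$, so it lies in every $E_{ik}$.

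The initial values take $O(Nmn)$ time. Computing the $c_k$ and updating the $F_{ik}$ takes $O(Nm)$ time per row. Encoding lengths are bounded as before. □

## 3 Integer Programs of Packing Type

Consider the program $\max\{c^Tx:\ Ax\le b,\ x\in\mathbb Z_+^n\}$ with rational data, where $A\in[0,1]^{m\times n}$ and $c\in[0,1]^n$. Applied to an optimal solution $y$ of the linear relaxation, the following corollary gives the approximation guarantee of Theorem 3.2 in [11]. The scaling and the constants come from that paper, but its procedure for splitting variables can be omitted.

**Corollary 3.1** *Let $0<\eta<1$ be rational, and suppose that $b_i\ge6(2-\eta)\eta^{-2}\ln(2m)$ for all $i$. Let $y\ge0$ be a given rational vector with $Ay\le b$ and $c^Ty\ge16/\eta^2$. Then a vector $x\in\mathbb Z_+^n$ with $Ax\le b$ and $c^Tx\ge(1-\eta)c^Ty$ can be found by taking $n$ integer parts and performing $O(mn)$ further operations.*

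**Proof.** Put $z=(1-\frac\eta2)y$ and $p=z-\lfloor z\rfloor$.

For row $i$ of $A$ take the upper event with $\lambda_i=\frac\eta2b_i$, and let $M_i=(1-\frac\eta2)b_i$. Then $M_i\ge(Az)_i\ge(Ap)_i$ and $M_i\ge\lambda_i$, so bound (c) applies and gives

$$f_i=\exp\Big(-\frac{\eta^2b_i}{6(2-\eta)}\Big)\le\frac1{2m}.$$

For the weight vector $c$ take the lower event with $\lambda_0=\frac\eta2c^Ty$ and $M_0=c^Ty\ge c^Tp$. Bound (b) gives $f_0=\exp(-\eta^2c^Ty/8)\le e^{-2}$.

As $\frac12+e^{-2}<1$, Theorem 2.3 yields $\xi\in\{0,1\}^n$ satisfying all $m+1$ events. The vector $x=\lfloor z\rfloor+\xi=z+(\xi-p)$ has $(Ax)_i\le(Az)_i+\lambda_i\le b_i$ and $c^Tx\ge c^Tz-\lambda_0=(1-\eta)c^Ty$. □

## 4 Conclusion

(a) For rational weights in $[0,1]$, the conditional probability method achieves the classical bounds with $O(mn)$ exact operations. This closes, in the model of [11], the gap described in the first concluding problem of that paper.

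(b) The bound $O(mn)$ counts arithmetic operations. The numbers involved have up to $O(mn^2L)$ bits, so the running time on a Turing machine is polynomial, but we do not claim that it is linear.

## References

[1] N. Alon, J. Spencer; *The Probabilistic Method.* Wiley (1992).

[2] D. Angluin, L. G. Valiant; Fast probabilistic algorithms for Hamiltonian circuits and matchings. *J. Comput. System Sci. 18 (1979), 155–193.*

[3] V. Bentkus; On Hoeffding's inequalities. *Ann. Probab. 32 (2004), 1650–1673.*

[4] B. Doerr; Generating randomized roundings with cardinality constraints and derandomizations. *Proc. STACS 2006, Lecture Notes in Computer Science 3884, Springer.*

[5] B. Doerr; Randomly rounding rationals with cardinality constraints and derandomizations. *Proc. STACS 2007, Lecture Notes in Computer Science 4393, Springer.*

[6] W. Hoeffding; Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc. 58 (1963), 13–30.*

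[7] C. Pelekis, J. Ramon, Y. Wang; On the Bernstein-Hoeffding method. *arXiv:1503.02284 (2015).*

[8] P. Raghavan; Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. System Sci. 37 (1988), 130–143.*

[9] J. P. Schmidt, A. Siegel, A. Srinivasan; Chernoff-Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math. 8 (1995), 223–250.*

[10] J. Spencer; *Ten Lectures on the Probabilistic Method.* SIAM (1987).

[11] A. Srivastav, P. Stangier; Algorithmic Chernoff-Hoeffding inequalities in integer programming. *Random Structures and Algorithms 8 (1996), 27–58.* Theorem and equation numbers refer to Report 93.147, Universität zu Köln (1995).

[12] N. E. Young; Randomized rounding without solving the linear program. *Proc. 6th ACM-SIAM Symposium on Discrete Algorithms (1995), 170–178; arXiv:cs/0205036.*
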